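# Cycles Do Not Change the Regret Exponent of Additive Models with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with overlapping additive groups, cycles in the dependency graph have a computational price, because message passing runs on a triangulation of the graph. We ask whether they also have a statistical price, and show that the regret exponent is unaffected by them. If the components are $\alpha$-Hölder and the largest group has $d$ variables, the minimax cumulative regret is $T^{(\alpha+d)/(2\alpha+d)+o(1)}$ for every fixed graph and every $\alpha>0$. The obstacle is that fitting an approximate model with $N$ parameters on an irregular near-optimal set can amplify the approximation error by $\sqrt N$. We prove that if each point activates a bounded number of features, then on any set there is a design of near-linear size with sub-polynomial amplification. The same theorem gives results for noise-free evaluations, constrained domains, and dependency graphs that are only approximately correct.

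## 1 Introduction

Additive models are a standard way of making black-box optimization feasible in high dimensions. Rolland *et al.* [1] allowed the groups of variables to overlap, and recorded the overlaps in a dependency graph. Their acquisition function is maximized by message passing after the graph has been triangulated. For example, the $3\times3$ grid in their experiments has groups of two variables, but each of its triangulations contains a clique of four.

In this paper, we ask whether cycles also cost evaluations. If we know only that the components are smooth, is the cumulative regret governed by the size of the groups, or by something larger, such as the cliques of the triangulation?

Counting parameters does not answer this question. A learner with small regret must do nearly all of its sampling in the near-optimal set. For disjoint groups, this set is essentially a product. In the presence of cycles, it is the solution set of a system of constraints, and can be very irregular. Polynomial approximations of the components must be fitted on this set, and a small error at the sampled points may become a large error elsewhere.

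### 1.1 Related Work

Additive Gaussian process (GP) models with disjoint groups were used for optimization in [2], and extended to overlapping groups in [1]. Graphical reward models on finite domains appeared earlier in [3]. The recent work [4] treats graph-structured linear losses with the components observed separately, whereas we observe only their sum.

For a single $\alpha$-Hölder function of $d$ variables, the optimal regret exponent is $(\alpha+d)/(2\alpha+d)$ [5, 6]. The closest result to ours is that of Cai and Pu [7], who determined the minimax regret for sums of *univariate* Hölder functions.

For overlapping groups, the available general methods give strictly larger exponents:

| Method | Exponent of $T$ | $3\times 3$ grid, $\alpha=3$ |
|---|---|---|
| Ignore additivity, with $D$ variables in total [6] | $\frac{\alpha+D}{2\alpha+D}$ | $4/5$ |
| Explore uniformly, then commit | $\frac{2\alpha+d}{3\alpha+d}$ | $8/11$ |
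| Kernel bandits [8, 9] or misspecified linear bandits [10], for $\alpha>d/2$ | $\frac12+\frac{d}{4\alpha}$ | $2/3$ |
| This paper (optimal) | $\frac12+\frac{d}{4\alpha+2d}$ | $5/8$ |

The kernel route loses $d/2$ derivatives when a Hölder ball is embedded in a Matérn reproducing kernel Hilbert space. The linear route multiplies the approximation error by the square root of the dimension, which is unavoidable for general features [10, 11]. A similar factor appears for misspecified GPs [12] and misspecified decompositions [13]. Maran and Szepesvári [14] sharpen such guarantees by splitting the domain, but a local subdomain of our problem still has all $D$ dimensions.

On the full cube, there is an elementary shortcut for $\alpha\le1$. Evaluating at a random point of a cube of side $h$ gives an exactly additive mean. However, this displacement can cost order $h^2$ even at an interior maximizer, which is too much for $\alpha>2$. It is also unavailable on constrained domains.

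### 1.2 Contributions

Our main results are the following:

- We determine the minimax regret exponent for every fixed dependency graph and every smoothness, with and without noise (Theorem 1).
- We give an instance-dependent bound that holds on arbitrary feasible sets and depends only on the projections of the near-optimal set onto the groups (Theorem 2).
- For the finite domains of [1], we show that a uniform modeling error $\zeta$ costs $\zeta T^{1+o(1)}$, with no factor of the square root of the number of parameters (Theorem 3).
- We prove the combinatorial theorem behind these bounds, which concerns any family of boundedly sparse features (Theorem 4). To our knowledge, it is new.

The $o(1)$ terms are not explicit, and depend on the number of groups. Our algorithm takes time exponential in $D$, so the contribution is statistical.

## 2 Additive Hölder Model

We maximize $f$ over a known nonempty set $\mathcal X\subseteq[0,1]^D$. A query at $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$ known. We write
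$$\Delta(x)=\sup_{\mathcal X}f-f(x),\qquad R_T=\sum_{t=1}^T\Delta(x_t).$$

**Additive structure:** The known groups $\mathcal G^{(1)},\dots,\mathcal G^{(M)}\subseteq\{1,\dots,D\}$ may overlap arbitrarily, and the largest has $d\ge1$ variables. With $x^{(i)}$ denoting the coordinates in $\mathcal G^{(i)}$, we assume that
$$f(x)=\sum_{i=1}^Mf^{(i)}(x^{(i)})+\xi(x),\qquad |\xi(x)|\le\zeta, \tag{1}$$
for a known $\zeta\in[0,1]$. The model of [1] has $\zeta=0$.

**Smoothness:** Let $\ell=\lceil\alpha\rceil-1$. Each $f^{(i)}$ is defined on a unit cube. Its partial derivatives of orders $0,\dots,\ell$ are bounded by $1$, and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $1$. By Taylor's theorem, there is $C_0=C_0(d,\alpha)\ge1$ with the following property. On any cube of side $h\le1$, the function $f^{(i)}$ is within $C_0h^\alpha$ of a polynomial of degree at most $\ell$, and it oscillates by at most $C_0h^{\min(\alpha,1)}$.

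Up to scaling, this class contains the sample paths of Matérn GPs with smoothness $\nu>\alpha$.

**Cell spaces:** Partition a finite set $A$ into at most $N$ cells. On each cell, choose a space of functions of dimension at most $m$, extended by zero. We call their direct sum a *cell space* with $N$ cells and local dimension $m$. Piecewise polynomials in $x^{(i)}$ are an example.

Given cell spaces $V_1,\dots,V_M$ on $A$ and a number $\Lambda\ge1$, we say that $S\subseteq A$ *represents* $x\in A$ if there are weights $w_x:S\to\mathbb R$ such that
$$\|w_x\|_1\le\Lambda,\qquad \Big|g(x)-\sum_{s\in S}w_x(s)g(s)\Big|\le\frac{\max_A|g|}{T}\quad\text{for all }i\text{ and all }g\in V_i. \tag{2}$$
A set represents each of its own points, and enlarging it preserves (2).

## 3 Elimination with Small-Weight Designs

### 3.1 Description of algorithm

The algorithm is phased elimination, as in [10], with least squares replaced by the weights in (2).

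Fix $\eta\in(0,1]$ and set $\Lambda=T^\eta$. Cut $[0,1]^D$ into cubes of side $1/\lceil T^{1/\min(\alpha,1)}\rceil$, and let $A_0$ contain one point of $\mathcal X$ from each cube meeting $\mathcal X$. Set $L=2\log(2T^2|A_0|)$ and $C_1=3MC_0+M+3$.

**Algorithm 1.** For $k=0,1,\dots$, while $r_k=2^{-k}\ge\max\{\Lambda\zeta,1/T\}$:

1. Cut the domain of each $f^{(i)}$ into cubes of side $1/n_k$, where $n_k=\lceil(\Lambda/r_k)^{1/\alpha}\rceil$. Let $V_i$ consist of the functions on $A_k$ that are polynomials in $x^{(i)}$ of degree at most $\ell$ on each cube.
2. Choose a smallest set $S_k\subseteq A_k$ that represents every point of $A_k$.
3. Evaluate each $s\in S_k$ exactly $u_k=1+\lfloor L\sigma^2\Lambda^2/r_k^2\rfloor$ times, and let $\bar y(s)$ be the average.
4. Set $\hat f(x)=\sum_s w_x(s)\bar y(s)$ and $A_{k+1}=\{x\in A_k:\hat f(x)\ge\max_{A_k}\hat f-2C_1r_k\}$.

Spend any remaining evaluations on a surviving point. The algorithm halts as soon as $T$ evaluations have been made.

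### 3.2 Regret bounds

**Theorem 1.** *Fix any groups and any $\alpha>0$, and let $\mathcal X=[0,1]^D$ and $\zeta=0$. For fixed $\sigma>0$,*
$$\inf_{\text{algorithms}}\ \sup_f\ \mathbb E R_T=T^{\frac{\alpha+d}{2\alpha+d}+o(1)}.$$
*For $\sigma=0$ and $\alpha\le d$, the same quantity is $T^{1-\alpha/d+o(1)}$.*

Consider pairwise components on an $n\times n$ grid with $n\ge2$. The noisy exponent is $(\alpha+2)/(2\alpha+2)$ for every $n$. In contrast, a learner that knows only a triangulation faces a group of at least $n+1$ variables. By the same theorem, its exponent is at least $(\alpha+n+1)/(2\alpha+n+1)$. Thus the cycles do not affect the exponent, but the edges added to remove them do if they enter the model.

The upper bounds follow from a finer result. Let $N_f(r)$ be the least number such that, for each $i$, the set $\{x^{(i)}:x\in\mathcal X,\ \Delta(x)\le r\}$ can be covered by that many cubes of side $r^{1/\alpha}$.

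**Theorem 2.** *Let $\eta\to0$ sufficiently slowly as $T\to\infty$. For every $\mathcal X$, every $f$ as in (1), and every $\epsilon\in[1/T,1]$, Algorithm 1 satisfies*
$$\mathbb E R_T\le T^{o(1)}\Big[(\epsilon+\zeta)T+\sup_{\epsilon\le r\le1}N_f(r)\Big(r+\frac{\sigma^2}{r}\Big)\Big].$$
*The choice of $\eta$ and the $o(1)$ term depend only on $D$, $M$ and $\alpha$.*

For example, if $\zeta=0$, $\alpha\ge2$ and $f$ decreases quadratically away from a unique maximizer, then $N_f(r)=O(1)$ and the regret is at most $T^{1/2+o(1)}$.

**Theorem 3.** *Suppose instead that each variable takes at most $q\le T$ values, and that the components in (1) are arbitrary functions bounded by $1$. Then there is an algorithm with*
$$\mathbb E R_T\le T^{o(1)}\big[q^d+\sigma\sqrt{q^dT}+\zeta T\big],$$
*where the $o(1)$ term depends only on $D$ and $M$.*

The general bound of [10] has $q^{d/2}\zeta T$ as its last term. The improvement is polynomial when $q$ grows polynomially with $T$, as it does when a continuous domain is quantized.

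## 4 Existence of Small Designs

Everything rests on bounding $|S_k|$ without any information about the shape of $A_k$.

**Theorem 4.** *Fix integers $M,m\ge1$ and reals $\delta,\beta,C>0$. The following holds for all sufficiently large $K$. Let $|A|=K$, and let $V_1,\dots,V_M$ be cell spaces on $A$, each with $K^{1-\delta}$ cells and local dimension $m$. Then there are $x\in A$ and $w:A\setminus\{x\}\to\mathbb R$ such that $\|w\|_1\le K^\beta$ and*
$$\Big|g(x)-\sum_{y\neq x}w(y)g(y)\Big|\le K^{-C}\|g\|_\infty\qquad\text{for all }i\text{ and all }g\in V_i.$$

**Corollary 1.** *Fix $M,m$ and $a,\eta>0$, and let $\Lambda=T^\eta$ with $T$ sufficiently large. For any finite $A$ and any $M$ cell spaces on $A$ with $N\le T^a$ cells and local dimension $m$, some set of at most $4\Lambda N(1+\log_2|A|)$ points of $A$ represents every point of $A$.*

**Discussion:** For two spaces of piecewise constant functions, the points of $A$ are the edges of a bipartite multigraph. A short cycle with alternating signs then proves Theorem 4. This argument fails for $M\ge3$: when $\delta$ is small, a random instance has no linear dependency on fewer than $K^{\Omega(1)}$ points. The weights must therefore be spread over many points while their total stays small. A related phenomenon is known for kernels of *random* sparse matrices [15]. Theorem 4 covers every instance, and it is false for dense features, as nearly orthogonal vectors show.

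**Proof outline:** We first organize $A$ into blocks, with one partition for each subset of the $M$ spaces, so that small subsets of a block expand. We then induct on these subsets. Cancelling all spaces but one disturbs the remaining space, and we cycle through the choices of the omitted space. Every term that survives a cycle involves averages in all directions, so by expansion it is more spread out than before. After sufficiently many cycles, the remainder has low rank up to a negligible error, and interpolation removes it.

Several ingredients are borrowed. Alternating subtraction goes back to Diliberto and Straus [16], and the use of terms that involve every direction resembles the connected kernels of multiparticle scattering [17]. The passage from small-set expansion to few large singular values follows ideas in [18, 19]. Our interpolation step averages barycentric spanners [20], and Corollary 1 uses a sampling argument in the style of Clarkson [21].

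## 5 Conclusion

For Hölder components, the regret exponent of an additive model depends on its dependency graph only through the size of the largest group. The reason is that boundedly sparse features admit near-linear designs with sub-polynomial error amplification on every set.

We do not know whether the factor $T^{o(1)}$ can be made polylogarithmic in $T$ and polynomial in $M$. It is also open whether the optimal exponent can be attained with the running time of message passing.

---

# Supplementary Material

## A Proof of Theorem 4

If the theorem failed, there would be a sequence of counterexamples with $K\to\infty$. We therefore fix an arbitrary sequence of instances and prove the conclusion for all of its sufficiently large members. All objects below depend on $K$.

A quantity is *tame* if it is at most $K^{o(1)}$, and *negligible* if it is $O(K^{-c})$ for every $c$. Matrices are indexed by $A\times A$, and $\|\cdot\|$ is the operator norm on $\ell_2$. The inequality $|X|\le Y$ is entrywise. For $B\subseteq A$, the matrix $\Pi_B$ multiplies by the indicator $\mathbf 1_B$. The letters $I$ and $J$, with or without primes or subscripts, denote nonempty subsets of $\{1,\dots,M\}$.

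### A.1 Regular partitions

Let $\mathcal P_i$ be the partition underlying $V_i$. Call a family $(\mathcal F_I)_I$ of partitions of $A$ *admissible* if $\mathcal F_{\{i\}}$ refines $\mathcal P_i$, and $\mathcal F_J$ refines $\mathcal F_I$ whenever $J\subseteq I$.

The parts of $\mathcal F_I$ are the *$I$-blocks*, and $b_I(x)$ is the one containing $x$. A set $B$ is *$(I,\mu)$-thin* if $|B\cap b|\le\mu|b|$ for every $I$-block $b$. Put $\lambda=\delta2^{-M-4}$.

**Lemma 1.** *For large $K$, there is an admissible family with the following properties.*

*(a) The set $\Omega_*=\{x:|b_{\{i\}}(x)|\ge K^{\delta/2}\text{ for all }i\}$ has at least $K/2$ points.*

*(b) If $|I|\ge2$ and $I=J\cup J'$, then every $(I,\mu)$-thin set is the disjoint union of a $(J,\tau)$-thin set and a $(J',\tau)$-thin set, where $\tau=e\mu^{\lambda/M}$.*

*Proof.* Choose an admissible family maximizing
$$\Psi=\sum_{x\in A}\Big[\sum_i\log|b_{\{i\}}(x)|-\lambda\sum_{|I|\ge2}\log|b_I(x)|\Big].$$

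**Part (a).** Let $p_i(x)$ be the cell of $\mathcal P_i$ containing $x$. Compare with the family in which $\mathcal F_{\{i\}}=\mathcal P_i$ and every other partition has a single block. This gives
$$\frac1K\sum_x\sum_i\log\frac{|p_i(x)|}{|b_{\{i\}}(x)|}\le\lambda2^M\log K=\frac{\delta}{16}\log K.$$
All summands are nonnegative. By Markov's inequality, at least $3K/4$ points satisfy $|b_{\{i\}}(x)|\ge K^{-\delta/4}|p_i(x)|$ for all $i$. At most $MK^{1-\delta/4}\le K/4$ points have $|p_i(x)|<K^{3\delta/4}$ for some $i$. This proves (a).

**Part (b).** Let $B$ be a nonempty subset of an $I$-block $b$. For every $J''\subseteq I$, split each $J''$-block $c$ into $c\cap B$ and $c\setminus B$, discarding empty parts. The family remains admissible.

Splitting $c$ decreases $\sum_{x\in c}\log|b_{J''}(x)|$ by $|c|H(|B\cap c|/|c|)$, where $H$ is the binary entropy. Maximality of $\Psi$ therefore implies
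$$\sum_{i\in I}\ \sum_{c\in\mathcal F_{\{i\}}}|c|\,H\Big(\frac{|B\cap c|}{|c|}\Big)\ge\lambda|b|\,H\Big(\frac{|B|}{|b|}\Big)\ge\lambda|B|\log\frac{|b|}{|B|}.$$
Let $B^i$ be the union of the $\{i\}$-blocks meeting $B$. By concavity and $H(p)\le p\log(e/p)$, the $i$-th inner sum is at most $|B|\log(e|B^i|/|B|)$. Hence, if $|B|\le\mu|b|$, some $i\in I$ satisfies $|B|\le\tau|B^i|$.

Suppose that $i\in J$; the case $i\in J'$ is symmetric. The union of the $J$-blocks meeting $B$ contains $B^i$, so one of these blocks, $c$, satisfies $|B\cap c|\le\tau|c|$. Assign $B\cap c$ to the $J$-part, and repeat the argument on $B\setminus c$.

A block is emptied when it is used, so it is used at most once. Applying this procedure within each $I$-block proves (b). ∎

We fix this family from now on.

### A.2 Products of averages

Let $E_J$ be the matrix that averages a function over each $J$-block. It is an orthogonal projection, and
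$$\|E_J\Pi_B\|=\|\Pi_BE_J\|\le\sqrt\mu\qquad\text{if }B\text{ is }(J,\mu)\text{-thin}. \tag{3}$$

A *word over $I$* is a possibly empty product $E_{J_1}\cdots E_{J_s}$ with all $J_k\subseteq I$. It is *full* if $\bigcup_kJ_k=I$. Every word over $I$ is doubly stochastic and block diagonal with respect to $\mathcal F_I$.

**Lemma 2.** *For every $\epsilon>0$, there is $t=t(\epsilon,M,\delta)$ such that, for large $K$, every product of $t$ full words over $I$ has Frobenius norm at most $3K^{\epsilon/2}$ on each $I$-block.*

*Proof.* We first show that there are $c_0,\kappa>0$, depending only on $M$ and $\delta$, such that
$$\|Q\Pi_B\|\le c_0\mu^\kappa\quad\text{for every full word }Q\text{ over }I\text{ and every }(I,\mu)\text{-thin }B. \tag{4}$$
We may assume $\mu\le1$, and we induct on $|I|$. If the leftmost factor of $Q$ is $E_I$, then $Q=E_I$ and (3) applies. This includes the case $|I|=1$.

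Otherwise write $Q=Q_0Q_1$, where $Q_0$ is the longest initial subword whose index sets have union $J\ne I$. The leftmost factor $E_{J'}$ of $Q_1$ then satisfies $J\cup J'=I$. Define
$$B'=\{y:(Q_1\mathbf 1_B)(y)>\sqrt\mu\}.$$
Since $Q_1$ preserves sums over $I$-blocks, $B'$ is $(I,\sqrt\mu)$-thin. The nonnegative matrix $\Pi_{A\setminus B'}Q_1\Pi_B$ has row sums at most $\sqrt\mu$ and column sums at most $1$. By Schur's test, its norm is at most $\mu^{1/4}$.

By Lemma 1(b), $B'$ splits into a $(J,\tau)$-thin set $B_1$ and a $(J',\tau)$-thin set $B_2$, with $\tau=e\mu^{\lambda/(2M)}$. Therefore
$$\|Q\Pi_B\|\le\mu^{1/4}+\|Q_0\Pi_{B_1}\|+\|\Pi_{B_2}E_{J'}\|.$$
The induction hypothesis bounds the second term, and (3) bounds the third. The induction has depth at most $M$, so (4) follows with constants independent of the length of $Q$.

Now take $\mu=K^{-\epsilon}$, and let $g$ be a probability vector on an $I$-block $b$. The set where $g>1/(\mu|b|)$ is $(I,\mu)$-thin. The rest of $g$ has $\ell_2$-norm at most $(\mu|b|)^{-1/2}$. For large $K$, (4) thus gives
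$$\|Qg\|_2\le K^{-\epsilon\kappa/2}\|g\|_2+(\mu|b|)^{-1/2}.$$
The vector $Qg$ is again a probability vector on $b$. Starting from a point mass and iterating $t=\lceil1/(\epsilon\kappa)\rceil$ times, we find that each column of the product has norm at most
$$K^{-1/2}+2(\mu|b|)^{-1/2}\le3K^{\epsilon/2}|b|^{-1/2}.$$
Summing the squares over the $|b|$ columns completes the proof. ∎

### A.3 Interpolation on blocks

A *domain* is a set $\Omega\subseteq\Omega_*$ for which $K/|\Omega|$ is tame. A *$J$-space* is a cell space for the partition $\mathcal F_J$ with tame local dimension. A sum of boundedly many $J$-spaces is a $J$-space, and so is the image of a $J$-space under $\Pi_B$.

**Lemma 3.** *For any domain $\Omega$ and any $J$-space $\mathcal R$, there are a domain $\Omega'\subseteq\Omega$ and a matrix $Z$ supported on $\Omega'\times(\Omega\setminus\Omega')$ such that*
$$Zg=\Pi_{\Omega'}g\ \text{ for }g\in\mathcal R,\qquad \operatorname{range}Z\subseteq\Pi_{\Omega'}\mathcal R,\qquad |Z|\le K^{o(1)}E_J.$$

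*Proof.* Let $\rho=|\Omega|/K$, and let $r\ge1$ be a tame bound on the local dimension. Discard the $J$-blocks $b$ with $|\Omega\cap b|<\rho|b|/4$, which loses at most $|\Omega|/4$ points.

Each remaining block meets $\Omega_*$, so $|b|\ge K^{\delta/2}$. Hence $n=|\Omega\cap b|\ge4r$ for large $K$.

Restrict $\mathcal R$ to $\Omega\cap b$, and fix a basis of the restricted space. Choose interpolation points maximizing the absolute determinant of the evaluation matrix. There are at most $r$ of them. By Cramer's rule, the corresponding Lagrange basis functions are bounded by $1$ on $\Omega\cap b$.

Remove these points and repeat on what is left, for a total of $j=\lfloor n/(4r)\rfloor\ge n/(8r)$ rounds. Let $\Omega'$ consist of the points of the remaining blocks that are never removed. On each block, let $Z$ be the average of the $j$ interpolation operators, with rows restricted to $\Omega'$.

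We have $|\Omega'|\ge|\Omega|/2$, and the first two assertions hold by construction. The sets of interpolation points are disjoint, so each entry of $Z$ on $b$ has absolute value at most $1/j\le32r/(\rho|b|)$. ∎

### A.4 Cancelling several spaces at once

For $J\subseteq I$, an *$(I,J)$-term* is a matrix $W$ whose range lies in a $J$-space, and which satisfies
$$|W|\le K^{o(1)}E_JQ \tag{5}$$
for some convex combination $Q$ of words over $I$.

Such a matrix is block diagonal with respect to $\mathcal F_I$, and has tame operator norm and tame absolute row sums. The class of $(I,J)$-terms is closed under sums of boundedly many members. It is also closed under multiplication by $\Pi_B$ on either side, and under multiplication on the right by any $(I,J')$-term.

For domains $\Omega'\subseteq\Omega$, an *eliminator over $I$ from $\Omega$ to $\Omega'$* is a matrix
$$U=\Pi_{\Omega'}-\sum_{J\subseteq I}W_J,$$
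where each $W_J$ is an $(I,J)$-term supported on $\Omega'\times(\Omega\setminus\Omega')$.

Eliminators can be composed. If $U=\Pi_{\Omega'}-W$ goes from $\Omega$ to $\Omega'$, and $U'=\Pi_{\Omega''}-W'$ goes from $\Omega'$ to $\Omega''$, then
$$U'U=\Pi_{\Omega''}-\Pi_{\Omega''}W-W'+W'W$$
is an eliminator from $\Omega$ to $\Omega''$, by the closure properties above.

We write "$X\approx Y$ on $\mathcal R$" if the operator norm of $X-Y$ restricted to $\mathcal R$ is negligible.

**Lemma 4.** *For any $I$, any domain $\Omega$, and any $J$-spaces $(\mathcal R_J)_{J\subseteq I}$, there is an eliminator $U$ over $I$, starting from $\Omega$, such that $U\approx0$ on every $\mathcal R_J$.*

*Proof.* We induct on $|I|$. For $|I|=1$, take $U=\Pi_{\Omega'}-Z$ from Lemma 3. Now let $|I|\ge2$, and fix $\epsilon>0$.

**Step 1: Spreading out the remainder.** We construct an eliminator $U$ and $(I,J')$-terms $G_{J'J}$ such that
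$$U\approx\sum_{J'\subseteq I}G_{J'J}\quad\text{on each }\mathcal R_J, \tag{6}$$
and such that every $G_{J'J}$ has Frobenius norm at most $K^\epsilon$ on each $I$-block.

Apply Lemma 3 to the spaces $\mathcal R_J$ in turn, on successively smaller domains. This gives matrices $Z_J$ and a final domain $\Omega_0$. Set
$$U_0=\Pi_{\Omega_0},\qquad G^0_{JJ}=\Pi_{\Omega_0}Z_J,\qquad G^0_{J'J}=0\ \text{ for }J'\neq J.$$
Then (6) holds with equality.

Take $t$ from Lemma 2, and let $i_1,\dots,i_{t|I|}$ run through the elements of $I$ cyclically, $t$ times. We construct $U_k$, going from $\Omega$ to a domain $\Omega_k$, and terms $G^k_{J'J}$. They will satisfy (6) and the following invariant:

> In the bound (5) for $G^k_{J'J}$, every word in $Q$ has $k$ factors whose index sets, read from right to left, contain $i_1,\dots,i_k$ respectively.

Suppose that stage $k-1$ is complete, and put $i=i_k$. For each $J'\subseteq I\setminus\{i\}$, choose a $J'$-space containing the ranges of $G^{k-1}_{J'J}$ for all $J$. Apply the induction hypothesis for $I\setminus\{i\}$ to these spaces and the domain $\Omega_{k-1}$. It gives an eliminator
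$$U'=\Pi_{\Omega_k}-\sum_{J'\subseteq I\setminus\{i\}}W_{J'}$$
for which $\|U'G^{k-1}_{J'J}\|$ is negligible whenever $i\notin J'$. Set $U_k=U'U_{k-1}$ and
$$G^k_{J'J}=\begin{cases}\Pi_{\Omega_k}G^{k-1}_{J'J},& i\in J',\\[3pt] -W_{J'}\displaystyle\sum_{J''\ni i}G^{k-1}_{J''J},& i\notin J'.\end{cases}$$
Since $\|U'\|$ is tame, (6) is preserved.

To check the invariant when $i\in J'$, write $E_{J'}Q=E_{J'}(E_{J'}Q)$. The second copy of $E_{J'}$ supplies the required new factor. When $i\notin J'$, each summand is dominated by a tame multiple of $E_{J'}Q'E_{J''}Q$ with $i\in J''$, and $E_{J''}$ supplies it.

At the final stage, each word in $Q$ is a product of $t$ full words. The Frobenius norm is convex, is monotone under entrywise domination, and does not increase under multiplication by $E_{J'}$. Lemma 2 therefore bounds it by $3K^{\epsilon/2+o(1)}\le K^\epsilon$ on each $I$-block.

**Step 2: Reducing the rank.** Fix an integer $p$, and perform Step 1 $p$ times in succession. Each repetition starts from the current domain, and uses spaces containing the ranges of the terms produced by the previous one. The composed eliminator $U$ satisfies
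$$U\approx\sum_{J_1,\dots,J_p}G^{(p)}_{J_pJ_{p-1}}\cdots G^{(2)}_{J_2J_1}G^{(1)}_{J_1J}\quad\text{on }\mathcal R_J.$$

On each $I$-block, a factor has Frobenius norm at most $K^\epsilon$, so at most $K^{4\epsilon}$ of its singular values exceed $K^{-\epsilon}$. It is therefore the sum of a matrix of rank at most $K^{4\epsilon}$ and a matrix of norm at most $K^{-\epsilon}$.

A product of $p$ factors differs from the product of their small-norm parts by a matrix of rank at most $pK^{4\epsilon}$. Consequently, there are block diagonal matrices $Y_J$, of rank at most $p2^{Mp}K^{4\epsilon}$ on each $I$-block, such that
$$\|(U-Y_J)g\|_2\le\big(2^{Mp}K^{-p\epsilon}+\text{negligible}\big)\|g\|_2\qquad(g\in\mathcal R_J).$$

**Step 3: Removing the low-rank part.** For each integer $j\ge1$, carry out Steps 1 and 2 with $\epsilon=1/j$ and $p=j^2$. There is a threshold $K_j$ such that, for $K\ge K_j$:

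- all tame quantities in the definitions of $U$ and its target domain are at most $K^{1/j}$;
- each $Y_J$ has rank at most $K^{5/j}$ on each $I$-block;
- the norm of $U-Y_J$ on $\mathcal R_J$ is at most $K^{1-j}$.

Choose the thresholds to be strictly increasing, and use the $j$-th construction when $K_j\le K<K_{j+1}$. The resulting sequence $U$ is an eliminator. We have $U\approx Y_J$ on $\mathcal R_J$, and the ranges of all the $Y_J$ lie in a single $I$-space.

Apply Lemma 3 to this $I$-space and the target domain of $U$. The resulting eliminator $\Pi_{\Omega'}-Z$ has tame norm and annihilates every $Y_J$ exactly. Hence $(\Pi_{\Omega'}-Z)U\approx0$ on every $\mathcal R_J$. ∎

### A.5 Completion of the proof

Let $\mathcal R_{\{i\}}$ be spanned by the restrictions of members of $V_i$ to individual $\{i\}$-blocks. This is an $\{i\}$-space containing $V_i$. Set $\mathcal R_J=\{0\}$ for $|J|\ge2$.

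Apply Lemma 4 with $I=\{1,\dots,M\}$ and $\Omega=\Omega_*$, obtaining $U=\Pi_{\Omega'}-W$. Choose any $x\in\Omega'$, and let $w$ be row $x$ of $W$. This row vanishes at $x$, because it is supported outside $\Omega'$, and its $\ell_1$-norm is tame.

For $g\in V_i$, we have
$$\Big|g(x)-\sum_yw(y)g(y)\Big|=|(Ug)(x)|.$$
The right-hand side is at most a negligible multiple of $\|g\|_2\le\sqrt K\|g\|_\infty$. Both conclusions of Theorem 4 thus hold for large $K$. ∎

## B Proofs of the regret bounds

### B.1 Proof of Corollary 1

Set $K=\lceil\Lambda N\rceil$ and $\delta=\eta/(a+\eta+1)$. For large $T$, we have
$$T^\eta\le K\le T^{a+\eta+1},\qquad K^\delta\le\Lambda,\qquad N\le K^{1-\delta}.$$
Theorem 4, with $\beta=\delta$ and $C=1/\eta$, shows that any $K$ distinct points of $A$ include one that is represented by the others.

Consider a list of $2K$ points, with repetitions allowed. The entries that are not represented by the rest of the list are distinct, so there are fewer than $K$ of them.

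Now draw the list independently and uniformly from a nonempty set $B\subseteq A$. By exchangeability, the first $2K-1$ entries represent the last with probability at least $1/2$. Hence some set of fewer than $2K$ points represents at least half of $B$.

Start with $B=A$, and repeat on the points not yet represented. After at most $1+\log_2|A|$ rounds, the union of the chosen sets represents all of $A$. Since $2K\le4\Lambda N$, the corollary follows. ∎

### B.2 Proof of Theorem 2

Fix $\eta$ and let $T$ be large. Implied constants depend only on $D,M,\alpha$. Note that $\log|A_0|$ and $L$ are $O(\log T)$.

**Accuracy of the estimates.** In phase $k$, let $g_i\in V_i$ be the piecewise polynomial approximation of $f^{(i)}$. Since $\zeta\le r_k/\Lambda$, on $A_k$ we have
$$|g_i|\le1+C_0,\qquad \Big|f-\sum_ig_i\Big|\le\frac{(MC_0+1)r_k}{\Lambda}.$$
Using (2) and $r_k\ge1/T$, we obtain
$$\Big|f(x)-\sum_sw_x(s)f(s)\Big|\le(1+\Lambda)\frac{(MC_0+1)r_k}{\Lambda}+\frac{M(1+C_0)}T\le(C_1-1)r_k.$$

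Conditionally on the earlier phases, the noise in $\hat f(x)$ is centered Gaussian with variance at most $\sigma^2\Lambda^2/u_k\le r_k^2/L$. It exceeds $r_k$ in absolute value with probability at most $1/(T^2|A_0|)$.

There are at most $1+\log_2T\le T$ phases. Thus, with probability at least $1-1/T$, every completed phase satisfies $|\hat f-f|\le C_1r_k$ on $A_k$. The complementary event contributes $O(1)$ to the expected regret, since $\Delta\le2M+2$.

**Gaps of the surviving points.** On the good event, the best point of $A_0$ is never eliminated. Its gap is at most $MC_0/T+2\zeta$, and every point of $A_{k+1}$ is within $4C_1r_k$ of it in value. With $C_2=2(4C_1+MC_0+2)$, it follows that
$$\Delta(x)\le C_2r_k\qquad(x\in A_k). \tag{7}$$
This also holds for $k=0$, because $C_2\ge2M+2$.

**Cost of a phase.** Put $\rho_k=\min\{C_2r_k,1\}$. By (7), the projection of $A_k$ onto each group is covered by $N_f(\rho_k)$ cubes of side $\rho_k^{1/\alpha}$. Each of these meets $O(\Lambda^{d/\alpha})$ of the cubes in Step 1 of the algorithm.

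The total number of such cubes is polynomial in $T$, and the local dimension is at most $\binom{d+\ell}{d}$. Corollary 1 therefore gives
$$|S_k|=O\big(\Lambda^{1+d/\alpha}N_f(\rho_k)\log T\big).$$
The regret in phase $k$ is at most
$$|S_k|\,u_k\,C_2r_k=O\big(\Lambda^{3+d/\alpha}\log^2T\big)\,N_f(\rho_k)\Big(\rho_k+\frac{\sigma^2}{\rho_k}\Big).$$

We use this bound for the $O(\log T)$ phases with $\rho_k\ge\epsilon$. By (7), the other phases contribute at most $\epsilon T$ in total. The evaluations after the last phase contribute at most $C_2(\Lambda\zeta T+1)$.

For $T\ge T_0(\eta,D,M,\alpha)$, this proves the theorem with the factor $T^{(4+d/\alpha)\eta}$ in place of $T^{o(1)}$. Letting $\eta\to0$ slowly enough that $T\ge T_0(\eta,D,M,\alpha)$ remains true completes the proof. ∎

### B.3 Proof of Theorem 3

Run Algorithm 1 with $A_0=\mathcal X$ and $C_0=1$, taking $V_i$ to be the space of all functions of $x^{(i)}$. This is a cell space with $q^d\le T^d$ cells and local dimension $1$. Moreover, $\log|A_0|\le D\log T$.

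The preceding proof applies with $g_i=f^{(i)}$, and with $q^d$ as the bound on the number of cells. For every $\epsilon\in[1/T,1]$, it gives
$$\mathbb E R_T\le T^{o(1)}\big[(\epsilon+\zeta)T+q^d(1+\sigma^2/\epsilon)\big].$$
Take $\epsilon=\max\{1/T,\sigma\sqrt{q^d/T}\}$. If this exceeds $1$, the claim follows instead from $R_T\le(2M+2)T$. ∎

### B.4 Proof of Theorem 1

**Upper bounds.** For $r\le1$, we have $N_f(r)\le2^dr^{-d/\alpha}$. Apply Theorem 2 with $\epsilon=T^{-\alpha/(2\alpha+d)}$ if $\sigma>0$, and with $\epsilon=T^{-\alpha/d}$ if $\sigma=0$ and $\alpha\le d$.

**Lower bounds.** We use the standard bump construction on a group of size $d$, with all other components equal to zero. Cut its domain into $n^d$ cubes, where $n\ge2$. For a small constant $c=c(d,\alpha)\in(0,1]$, each cube supports a nonnegative bump of height $\gamma=cn^{-\alpha}$ that belongs to the Hölder class.

Fix an algorithm. Under $f=0$, some cube receives at most $T/n^d$ queries in expectation. We compare the law of the queries and observations under $f=0$ with their law under the bump in that cube.

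- If $\sigma>0$, take $n=\max\{2,\lceil(4T/\sigma^2)^{1/(2\alpha+d)}\rceil\}$. The relative entropy is at most $T\gamma^2/(2\sigma^2n^d)\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.
- If $\sigma=0$, take $n=\lceil(4T)^{1/d}\rceil$. The two processes agree until the cube is queried, so the total variation distance is again at most $1/4$.

Under the bump, the expected fraction of queries in that cube is therefore at most $n^{-d}+1/4\le3/4$. Every other query has regret $\gamma$, so $\mathbb E R_T\ge\gamma T/4$. Substituting the two choices of $n$ gives the stated exponents. ∎
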